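\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\um}{\underline{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proof}{\noindent{\bf Proof.}\ }
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$\medskip}
\begin{document}

\begin{center}
{\bf\Large A Note on Strong Approximation and the Law of the Iterated Logarithm for Linear Spectral Statistics of Large Sample Covariance Matrices and \emph{F}-matrices}
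\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract.}
Linear spectral statistics {\sl (LSS)} of centralized sample covariance matrices and $F$-matrices satisfy central limit theorems when they are centered with the adjusted sample sizes. This was shown by Zheng and Bai (2013) and Zheng, Bai and Yao (2015). In this note we strengthen the convergence in distribution to an almost sure statement. For data drawn from one i.i.d.\ array, we couple the entire sequence of LSS with a Gaussian sequence so that the difference tends to zero almost surely. The population covariance matrices may be any bounded sequence, the test function may be any smooth function, and the moment condition is $\E|X_{11}|^4\log(3+|X_{11}|)<\infty$. We show that the logarithm cannot be replaced by a function of smaller order. For nested population covariance matrices and for the $F$-matrix an iterated logarithm suffices, and a finite fourth moment alone gives the Hartman--Wintner law of the iterated logarithm.
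\end{quotation}

\section{Introduction}

Let $\{X_{ij},\ i,j\ge1\}$ and $\{Y_{ij},\ i,j\ge1\}$ be independent arrays, each consisting of i.i.d.\ real or complex variables with mean $0$ and variance $1$. For a dimension $p$, write $\bX_j=(X_{1j},\dots,X_{pj})'$ and $\bY_j=(Y_{1j},\dots,Y_{pj})'$. Given a non-negative definite $p\times p$ matrix $\bT_p$ and sample sizes $n$ and $n_2$, the centralized sample covariance matrices are
\begin{align*}
\bS_x&=\frac1{n-1}\sum_{j=1}^n\bT_p^{1/2}(\bX_j-\bar\bX)(\bX_j-\bar\bX)^*\bT_p^{1/2},\\
\bS_y&=\frac1{n_2-1}\sum_{j=1}^{n_2}\bT_p^{1/2}(\bY_j-\bar\bY)(\bY_j-\bar\bY)^*\bT_p^{1/2},
\end{align*}
where $\bar\bX$ and $\bar\bY$ are the sample means. The $F$-matrix is $\bF=\bS_x\bS_y^{-1}$. Its eigenvalues are the same for all invertible $\bT_p$, so we take $\bT_p={\bf I}_p$ when discussing it. A linear spectral statistic (LSS) is a sum $\sum_if(\lambda_i)$ over the eigenvalues of $\bS_x$ or $\bF$.

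For known population means, central limit theorems (CLT) for LSS are due to Bai and Silverstein (2004) and, for the $F$-matrix, to Zheng (2012). Pan (2014) computed the bias caused by subtracting the sample mean. Zheng and Bai (2013) showed that this bias disappears if each sample size is reduced by one in the centering term. Zheng, Bai and Yao (2015) named this the substitution principle and extended it to non-Gaussian fourth moments. Other extensions of the CLT treat non-analytic test functions (Najim and Yao, 2016), dependent coordinates (Yin and Zhou, 2026) and separable models (Ren et al., 2026). Several matrices cut from one array were considered jointly by Borodin (2014) and Dumitriu and Paquette (2018), and D\"ornemann and Dette (2024) obtained a functional CLT in the sample size.

All these are results on convergence in distribution. They do not determine how the centered LSS behaves along a single realization of the array. For sums of i.i.d.\ variables that question is answered by the law of the iterated logarithm (LIL) of Hartman and Wintner (1941) and the strong invariance principle of Strassen (1964). For extreme eigenvalues, laws of fractional logarithm were found by Paquette and Zeitouni (2017), Bao et al.\ (2025) and, for sample covariance matrices, Yang (2026). We know of no corresponding theorem for general LSS.

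In this note we prove a strong Gaussian approximation for the LSS of $\bS_x$ and $\bF$ and deduce the LIL. For arbitrary bounded $\bT_p$ the moment condition is optimal. Since the statements are almost sure, we work with one i.i.d.\ array, whereas Zheng and Bai (2013) allow triangular arrays under a Lindeberg condition. We do not recompute the limiting means and variances; these are taken from Zheng, Bai and Yao (2015).

The main difficulty is that $\bT_p$ may change completely from one $p$ to the next. The $N$ statistics with $N\le n<2N$ then cannot be recovered from a few of them, and they must all be coupled at once, in the maximum norm. We do this by a coupling inequality with a separate bound for each coordinate. It builds on the transport approach to Stein's method of Ledoux, Nourdin and Peccati (2015), Bonis (2020) and Fang and Koike (2023). We also use a covariance identity of Chatterjee (2008), a symmetry argument of Fang and Koike (2022), and the idea of Chatterjee (2009) of controlling an LSS through the operator norm of its Hessian.

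Section 2 contains the main theorems and the proofs of Theorems \ref{thmF} and \ref{thmsharp}. Theorem \ref{thmS} is proved in Section 3. The lemmas on which these proofs rest are collected in Section 4.

\section{Main Results}

Test functions are real-valued and belong to $C^\infty(\mathbb R)$. Let $H_p$ be the empirical spectral distribution of $\bT_p$, and let $F^{\{y,H\}}$ be the Mar\v cenko--Pastur law with ratio $y$ and population spectrum $H$. Put
$$
\cX_n(f)=\tr f(\bS_x)-p\int f\,dF^{\{p/(n-1),H_p\}}.
$$
We call $(\bT_p)$ {\em nested} if each $\bT_p$ is the upper left corner of $\bT_{p+1}$. Examples are identity matrices and the covariance matrices of the first $p$ terms of any fixed random sequence. Define
$$
\ell(t)=\begin{cases}\log\log(3+t)&\text{if $(\bT_p)$ is nested},\\ \log(3+t)&\text{otherwise.}\end{cases}
$$

\begin{thm}\label{thmS}
Suppose that

(a) the $X_{ij}$, $i,j\ge1$, are i.i.d., $\E X_{11}=0$, $\E|X_{11}|^2=1$ and $\E|X_{11}|^4<\infty$;

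(b) $p=p(n)$ and $p/n\to y\in(0,\infty)$;

(c) the $\bT_p$ are non-random and non-negative definite, with $\sup_p\|\bT_p\|<\infty$.

\noindent Then an extension of the probability space carries a jointly Gaussian family $\{G_n(f)\}_{n,f}$, linear in $f$, such that the following hold for every $f$.

(i) $\cX_n(f)-G_n(f)\to0$ in probability, and $\cX_n(f)-G_n(f)=o(\sqrt{\ell(n)})$ a.s.

(ii) If $\E|X_{11}|^4\ell(|X_{11}|)<\infty$, then $\cX_n(f)-G_n(f)\to0$ a.s.

(iii) If $\E|X_{11}|^{4+\delta}<\infty$ for some $\delta>0$, then $\cX_n(f)-G_n(f)=O(n^{-c})$ a.s., with $c=c(\delta)>0$.

\noindent Moreover, with no moment condition beyond (a):

(iv) Let $(\bT_p)$ be nested, and let $(\cX_n(f_1),\dots,\cX_n(f_k))$ converge in distribution. The limit is then normal; call its covariance matrix $V$. Almost surely, the sequence
$$
\frac{(\cX_n(f_1),\dots,\cX_n(f_k))}{\sqrt{2\log\log n}}
$$
is bounded and its set of limit points is $\{V^{1/2}u:\ |u|\le1\}$.
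\end{thm}

The proof is given in Section 3.

\begin{rem}\rm
By (i), whenever a CLT holds, the means and covariances of $G_n(f_1),\dots,G_n(f_k)$ converge to those in the CLT. Theorem 2.2 of Zheng, Bai and Yao (2015) supplies it in the following case. Either the entries and $\bT_p$ are real ($\kappa=2$), or $\E X_{11}^2=0$ ($\kappa=1$). Either $\beta_x=\E|X_{11}|^4-1-\kappa$ vanishes, or $\bT_p$ is diagonal. Finally, $H_p\to H$ weakly and the $f_i$ are analytic near
$$
\Big[\one_{\{y<1\}}(1-\sqrt y)^2\liminf\lambda_{\min}(\bT_p),\ (1+\sqrt y)^2\limsup\|\bT_p\|\Big].
$$
Then
$$
V_{ij}=-\frac1{4\pi^2}\oint\!\!\oint f_i(z_1)f_j(z_2)\left[\frac{\kappa}{(\um_1-\um_2)^2}+y\beta_x\int\frac{t^2\,dH(t)}{(1+t\um_1)^2(1+t\um_2)^2}\right]d\um_1\,d\um_2 .
$$
Here $\um_r$ is the Stieltjes transform of $(1-y)\delta_0+yF^{\{y,H\}}$ at $z_r$, and the contours are disjoint and enclose the interval.
\end{rem}

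\begin{rem}\rm
Take real entries, $\bT_p={\bf I}_p$ and $y<1$. The smallest eigenvalue of $\bS_x$ tends to $(1-\sqrt y)^2$ a.s.\ (Xiao and Zhou, 2010). We may therefore use the likelihood ratio function $f(x)=x-\log x-1$, after changing it near the origin. Whatever the finite fourth moment, (iv) gives
$$
\limsup_{n\to\infty}\frac{\pm\cX_n(f)}{\sqrt{2\log\log n}}=\sqrt{-2\log(1-y)-2y}\qquad\text{a.s.}
$$
\end{rem}

We turn to the $F$-matrix. Let $F_{(y_1,y_2)}$ be its limiting spectral distribution. Apart from a possible atom at zero, it lives on the interval with endpoints $(1\pm h)^2/(1-y_2)^2$, where $h=\sqrt{y_1+y_2-y_1y_2}$. Put
$$
\cW_n(f)=\sum_{i=1}^pf(\lambda_i(\bF))-p\int f\,dF_{(p/(n-1),\,p/(n_2-1))}.
$$

\begin{thm}\label{thmF}
Suppose that both arrays satisfy (a), and that $p=p(n)$ and $n_2=n_2(n)$ satisfy $p/n\to y_1\in(0,\infty)$ and $p/n_2\to y_2\in(0,1)$. Then all conclusions of Theorem \ref{thmS} hold for $\cW_n$, with $\ell(t)=\log\log(3+t)$ and with the moment conditions in (ii) and (iii) imposed on both arrays.
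\end{thm}

The CLT required in (iv) is Theorem 3.1 of Zheng, Bai and Yao (2015). It applies when the $f_i$ are analytic near the support, and the arrays are both real or satisfy $\E X_{11}^2=\E Y_{11}^2=0$. Let $\hat f(k)$ be the Fourier coefficients of $\theta\mapsto f(|1+he^{i\theta}|^2/(1-y_2)^2)$, and put $f^\sharp=\sum_{k\ge1}k\hat f(k)(-y_2/h)^{k-1}$. In series form the covariance is
$$
V_{ij}=\kappa\sum_{k\ge1}k\hat f_i(k)\hat f_j(k)+\frac{(\beta_xy_1+\beta_yy_2)(1-y_2)^2}{h^2}f_i^\sharp f_j^\sharp .
$$

\noindent{\bf Proof of Theorem \ref{thmF}.}
The argument of Section 3 needs only bounded spectra and the representation (\ref{rep}) with a regular map $Q$. We verify these in two steps.

Step 1. Fix $y'\in(y_2,1)$. Let $Y$ be the $\lfloor y'm\rfloor\times m$ corner of the second array, let $u=m^{-1/2}(1,\dots,1)'$, and let $d_m$ be the squared length of the projection of $u$ on the kernel of $Y$. The Cauchy--Schwarz inequality gives
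$$Y(I-uu^*)Y^*\ge d_mYY^*.$$
By the Bai--Yin theorem (Bai and Silverstein, 2010, Theorem 5.11), the extreme eigenvalues of $YY^*/m$ tend a.s.\ to $(1\pm\sqrt{y'})^2$. By Theorem 1 of Bai, Miao and Pan (2007), the spectral measure of $Y^*Y/m$ at the non-random unit vector $u$ converges a.s.\ to the limiting spectral distribution of that matrix. The latter has an isolated atom of mass $1-y'$ at zero. Hence $d_m\to1-y'$ a.s.

For $m=n_2$ and large $n$, the matrix $(n_2-1)\bS_y$ is a principal submatrix of $Y(I-uu^*)Y^*$. So there are constants $0<a_0<b_0$ such that, a.s.\ for large $n$, the spectrum of $\bS_y$ lies in $[a_0,b_0]$ and that of $\bS_x$ in $[0,b_0]$. The spectrum of $\bF$ and the supports of the centering laws then lie in a fixed interval $[0,b]$.

Step 2. Choose real $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$ with $\chi_1(x)=x$ on $[0,b_0]$ and $\chi_2(x)=x^{-1/2}$ on $[a_0,b_0]$. Set
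$$
Q(A,B)=\chi_2(BB^*)\chi_1(AA^*)\chi_2(BB^*).
$$
This map is Hermitian-valued, and it is regular by Lemma \ref{lreg}. If $AA^*=\bS_x\oplus0$ and $BB^*=\bS_y\oplus0$, then a.s.\ for large $n$ we have $Q(A,B)=\bS_y^{-1/2}\bS_x\bS_y^{-1/2}\oplus0$. Thus (\ref{rep}) holds for the eigenvalues of $\bF$. Identity matrices are nested, so Section 3 gives all four assertions. \eprf

The next theorem shows that the logarithm in (ii) and the nesting in (iv) are needed.

\begin{thm}\label{thmsharp}
Let $p=n$ and $f(x)=x$.

(i) Let $g\ge0$ be continuous with $g(t)=o(\log t)$. There are a real array satisfying (a) and $\E X_{11}^4g(|X_{11}|)<\infty$, and diagonal matrices $\bT_p$ with entries in $\{0,1\}$, such that no jointly Gaussian sequence $(G_n)$ satisfies $\cX_n(f)-G_n\to0$ a.s.

(ii) For $N(0,1)$ entries there are diagonal $\bT_p$ with entries in $\{0,1\}$ such that $H_p\to(\delta_0+\delta_1)/2$ and $\limsup\cX_n(f)/\sqrt{\log n}>0$ a.s.
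\end{thm}

\proof
Let $r=r_j$ run through a rapidly increasing sequence of powers of two, and put $N=N_j=2^{16r}$ and $I=\{N+1,\dots,N+2^{4r}\}$. Split the first $N$ rows into $m$ equal groups, where $m=r^8$ for (i) and $m=2r$ for (ii). For $n\in I$, let the diagonal of $\bT_n$ equal $t_{ns}\in\{0,1\}$ on group $s$ and $0$ on the remaining rows. For $n$ outside these windows, let it contain $\lfloor n/2\rfloor$ ones. Define
$$
Z_s=\frac1N\sum_{i\in\text{group }s}\ \sum_{k\le N}(X_{ik}^2-1).
$$
For $n\in I$, the sample variance of row $i$ differs from $N^{-1}\sum_{k\le N}X_{ik}^2$ by a centered variable with variance $O(|I|/N^2)$. The rows are independent, so
\begin{equation}\label{window}
\E\max_{n\in I}\Big|\cX_n(f)-\sum_st_{ns}Z_s\Big|^2\le C|I|^2/N\to0 .
\end{equation}

For (ii), let $(t_{ns})_s$ cycle through the $2^r$ vectors that select one group from each pair $\{2s-1,2s\}$. Then $\max_n\sum_st_{ns}Z_s=\sum_{s\le r}\max(Z_{2s-1},Z_{2s})$. This sum has bounded variance and mean at least $c\sqrt r$. With probability tending to one, $\max_{n\in I}\cX_n(f)\ge c\sqrt r/2$, which proves (ii).

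For (i), let $X_{11}$ be symmetric with $\PP(X_{11}^2=N_j/r_j)=2r_j/N_j^2$ for every $j$. Place the remaining mass at two points so that the variance is $1$. If $r_j$ grows fast enough, then $\sum_j\{1+g(\sqrt{N_j/r_j})\}/r_j<\infty$, which gives the moment conditions. We also require $N_{j-1}\le N_j^{1/2}$.

For a set $S$ of $r$ groups and a sequence $a=(a_n)$, put
$$
\varphi_S(a)=\frac1{|I|}\sum_{n\in I}\Big(2^r\prod_{s\in S}t_{ns}-1\Big)a_n .
$$
If the $t_{ns}$ are independent fair coins, then $\varphi_S((t_{ns})_n)$ has mean $\frac12\one_{\{s\in S\}}$. By Hoeffding's inequality it deviates by more than $2^{-r/2}$ with probability at most $2\exp(-c2^r)$. There are at most $m^{r+1}$ pairs $(S,s)$, so we can fix $(t_{ns})$ with no such deviation. The absolute values of the coefficients of each $\varphi_S$ then sum to at most $3$. Since $\E\sum_s|Z_s|=O(\sqrt m)$, (\ref{window}) gives
\begin{equation}\label{phiS}
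\max_S\Big|\varphi_S(\cX(f))-\frac12\sum_{s\in S}Z_s\Big|\to0\quad\text{in probability.}
\end{equation}

Define $Z_s^\circ$ like $Z_s$, with $X_{ik}^2\one_{\{X_{ik}^2<N/r\}}$ in place of $X_{ik}^2$. Then $\E Z_s^\circ=O(1/m)$ and $\E(Z_s^\circ)^4=O(m^{-2})$. Hence $\PP(\max_s|Z^\circ_s|>r^{-3/2})=O(r^{-2})$. We have $Z_s\ge Z_s^\circ+\nu_s/r$, where $\nu_s$ counts the entries in the sum $Z_s$ with $X_{ik}^2=N/r$. The total $\sum_s\nu_s$ is binomial with mean $2r$. So, with probability tending to one,
\begin{equation}\label{asym}
\max_S\sum_{s\in S}Z_s\ge1-r^{-1/2},\qquad\min_S\sum_{s\in S}Z_s\ge-r^{-1/2}.
\end{equation}

Suppose $\cX_n(f)-G_n\to0$ a.s. Then (\ref{phiS}) also holds for $\varphi_S(G)$. For any non-random choice of $S$, the centered variable $\sum_{s\in S}Z_s$ has variance $O(r/m)$, so the Gaussian variable $\varphi_S(G)$ tends to zero in probability. It follows that $\max_S|\E\varphi_S(G)|\to0$. By (\ref{asym}), the centered Gaussian family $\varphi_S(G)-\E\varphi_S(G)$ has maximum at least $\frac12-o_p(1)$ and minimum at least $-o_p(1)$. This contradicts its symmetry. \eprf

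\section{The Proof of Theorem \ref{thmS}}

The notation is chosen to cover Theorem \ref{thmF} as well. For Theorem \ref{thmS}, take $n_2=n$ and let $\{Y_{ij}\}$ be an independent copy of $\{X_{ij}\}$. Merge the arrays by setting $x_{i,2j-1}=X_{ij}$ and $x_{i,2j}=Y_{ij}$, and denote positions in the merged array by $e$.

Throughout, $N$ runs over sufficiently large powers of two and $N\le n<2N$. Constants $C$ do not depend on $N$, $n$ or $e$. Fix an integer $K$ such that $\nu=KN$ exceeds $p$, $2n$ and $2n_2$. Put
$$
\cB_N=\{1,\dots,\nu\}^2,\qquad \gamma=1/100,\qquad M=N^\gamma,\qquad \overline W=N^{-1/2}(x_e)_{e\in\cB_N}.
$$

\noindent{\bf Representation of the statistics.}
Let $\Gamma_n=\bT_p^{1/2}\oplus0$ be of size $\nu\times\nu$. Consider the vectors that are supported on the first $n$ odd coordinates and have sum zero, and let $P_n$ be $\sqrt{N/(n-1)}$ times the orthogonal projection onto them. Define $P_n'$ in the same way from the first $n_2$ even coordinates, with the factor $\sqrt{N/(n_2-1)}$. For $\nu\times\nu$ matrices $W$, set
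\begin{equation}\label{defL}
L_{n,g}(W)=\tr g\big(Q(\Gamma_nWP_n,\Gamma_nWP_n')\big).
\end{equation}
Here $Q$ is a Hermitian-valued map that is regular in the sense of Section 4.

By the Bai--Yin theorem there is $b$ such that, a.s.\ for large $n$, the interval $[0,b]$ contains the eigenvalues $\lambda_i$ of $\bS_x$ and the support of the centering law. Take $Q(A,B)=\chi_1(AA^*)$, where $\chi_1\in C_c^\infty$ is real and equals $x$ on $[0,b]$. It is regular by Lemma \ref{lreg}. Then a.s., for all large $n$ and all $g$,
\begin{equation}\label{rep}
\sum_{i=1}^pg(\lambda_i)=L_{n,g}(\overline W)-(\nu-p)g(0).
\end{equation}
The particular form of $Q$ plays no further role.

Multiply $f$ by a fixed smooth cutoff that equals $1$ on $[0,b]$ and is supported in $(-b,2b)$, and expand the product in a Fourier series. This gives $f=\sum_{k\ge1}\alpha_k(f)g_k$ on $[0,b]$, where $g_k$ is $k^{-6}$ times the $k$-th function of the real trigonometric system on $[-b,2b]$. The coefficients are linear in $f$ and decay faster than any power of $k$. Thus $f_N=\sum_{k\le M}\alpha_k(f)g_k$ satisfies
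\begin{equation}\label{four}
\sup_{[0,b]}|f-f_N|=O(N^{-2}).
\end{equation}
The norms $[g_k]$ and $[f_N]$ of Section 4 are bounded in $k$ and $N$, so the lemmas apply uniformly to these functions.

\medskip\noindent{\bf Truncation.}
Let
$$
s_N=N^{-2}\sum_{e\in\cB_N}|x_e|^4\one_{\{|x_e|>M\}}.
$$
The strong law of large numbers, applied with a fixed but arbitrarily large threshold in place of $M$, shows that $s_N+\E s_N\to0$ a.s. Under the condition in (ii) it gives $\ell(N)(s_N+\E s_N)\to0$, because $\ell(M)\ge c\,\ell(N)$. Under the condition in (iii) it gives $s_N+\E s_N=O(M^{-\delta})$.

An a.s.\ null sequence is a.s.\ eventually bounded by some non-random null sequence. So there are non-random $\sigma_N\in[N^{-\gamma},1]$ such that
\begin{equation}\label{sig}
s_N+\E s_N\le\sigma_N\quad\text{for all large $N$, a.s.}
\end{equation}
We may take $\sigma_N=o(1)$, $\sigma_N=o(1/\ell(N))$ and $\sigma_N=N^{-c}$ in cases (i), (ii) and (iii) respectively. Put $\eta=\sigma_N^{1/4}$, and define $U=(u_e)$ and $W=(u_e+v_e)$, $e\in\cB_N$, by
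$$
u_e=N^{-1/2}x_e\one_{\{|x_e|\le M\}},\qquad v_e=N^{-1/2}x_e\one_{\{M<|x_e|\le\eta\sqrt N\}}.
$$
By (\ref{sig}), $W=\overline W$ for all large $N$, a.s. Write $F_{n,g}=L_{n,g}(U)-\E L_{n,g}(U)$.

\medskip\noindent{\bf Proof of (i)--(iii).}
Lemma \ref{lcouple} provides a centered Gaussian family $(G_{n,k})$ with the covariances of $(F_{n,g_k})$, such that
$$\max_{N\le n<2N,\ k\le M}|F_{n,g_k}-G_{n,k}|=O(N^{-1/40})\quad\text{a.s.}$$
Let $\mu_n$ denote the centering law, and define
$$
G_n(f)=\sum_{k\le M}\alpha_k(f)G_{n,k}+\E L_{n,f_N}(W)-(\nu-p)f_N(0)-p\int f_N\,d\mu_n .
$$
For the finitely many remaining $n$ put $G_n=0$. By (\ref{rep}), (\ref{four}) and Lemma \ref{llin},
$$
\cX_n(f)-G_n(f)=R_n+O(N^{-1/40}+\sigma_N^{1/4})\quad\text{a.s.},
$$
where $R_n$ is defined by (\ref{defR}). Lemma \ref{lR} shows that $\E R_n^2\to0$ and that $R_n=O(\sqrt{\sigma_N\log N})$ a.s. In the nested case it also gives $R_n=O(\sqrt{\sigma_N\log\log N})+o(1)$ a.s. The three choices of $\sigma_N$ now yield (i), (ii) and (iii).

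\medskip\noindent{\bf Proof of (iv).}
By (i), the Gaussian vectors $(G_n(f_i))_{i\le k}$ converge in distribution. Hence the limit is normal, the means are bounded, and the covariance matrices tend to $V$. Again by (i), it suffices to prove the assertion for the centered vectors, which we denote by ${\bf G}_n$. Their joint covariances are those of the vectors $(F_{n,(f_i)_N})_{i\le k}$.

On the block $N\le m,n<2N$ use the metric
\begin{equation}\label{rho}
\rho(m,n)=N^{-1}\big(|m-n|+|p(m)-p(n)|+|n_2(m)-n_2(n)|\big).
\end{equation}
The block has a $\delta$-net with at most $C\delta^{-3}$ points for every $\delta\le1$. For fixed $w\in\mathbb R^k$, Lemma \ref{lnest} gives $\Var(w'{\bf G}_m-w'{\bf G}_n)\le C\rho(m,n)^{1/2}$. Dudley's entropy bound therefore yields $\E\max_{N\le n<2N}w'{\bf G}_n\le C$. By the Borell--TIS inequality, for $\epsilon>0$, $t>0$ and large $N$,
$$
\PP\Big(\max_{N\le n<2N}w'{\bf G}_n>C+t\Big)\le\exp\Big(-\frac{t^2}{2(w'Vw+\epsilon)}\Big).
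$$
The Borel--Cantelli lemma over $N=2^j$ gives $\limsup w'{\bf G}_n/\sqrt{2\log\log n}\le\sqrt{w'Vw}$ a.s. Taking a countable dense set of $w$, we see that the sequence is bounded and that its limit points lie in the stated ellipsoid.

For the converse, a linear change of coordinates and removal of the null directions of $V$ allow us to assume $V=I$. By Lemma \ref{lcouple}, $\|\Cov({\bf G}_m,{\bf G}_n)\|\le Cm/n$ for $m\le n$. Given $\epsilon\in(0,1)$, put $m_j=\theta^j$. If the integer $\theta$ and the index $j_0$ are large enough, the covariance matrix of $({\bf G}_{m_j})_{j\ge j_0}$ dominates $(1-\epsilon)I$, by diagonal dominance. This sequence thus has the law of $(\sqrt{1-\epsilon}\,{\bf Z}_j+\widetilde{\bf G}_j)$. Here the ${\bf Z}_j$ are i.i.d.\ standard normal vectors, and $(\widetilde{\bf G}_j)$ is a centered Gaussian sequence with bounded variances, independent of $({\bf Z}_j)$.

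Fix $|u|<1$. By the second Borel--Cantelli lemma, a.s.\ ${\bf Z}_j/\sqrt{2\log j}\to u$ along a subsequence determined by $({\bf Z}_j)$. Conditionally on $({\bf Z}_j)$, we have $\widetilde{\bf G}_j/\sqrt{\log j}\to0$ in probability, and hence a.s.\ along a further subsequence. Since $\log\log m_j\sim\log j$, the point $\sqrt{1-\epsilon}\,u$ is a.s.\ a limit point. Countably many such points are dense in the unit ball, and the set of limit points is closed. This proves (iv). \eprf

\section{Technical Lemmas}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{S_r}$ for the Schatten norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|$ for the Euclidean norm. Three known inequalities are used repeatedly.

\begin{itemize}
\item[(I1)] (Boucheron et al., 2005, Theorem 2.) Let $Z$ be a function of independent variables, and let $Z_e$ be obtained by resampling the $e$-th one. For $q\ge2$ and an absolute constant $C$,
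$$\|Z-\E Z\|_q\le C\sqrt q\,\Big\|\Big(\sum_e(Z-Z_e)^2\Big)^{1/2}\Big\|_q.$$
\item[(I2)] (Freedman, 1975, Theorem 1.6.) Let $S$ be a sum of martingale differences bounded by $J$, and let $\langle S\rangle$ be the sum of their conditional variances. For $k,v>0$,
$$\PP(|S|\ge kJ,\ \langle S\rangle\le v)\le2\big({\rm e}v/(kJ^2)\big)^k.$$
\item[(I3)] (Burkholder, Davis and Gundy; see Garsia, 1973.) For $\pi_i\ge0$, a filtration $({\cal F}_i)$ and $q\ge1$, we have $\|\sum_i\E(\pi_i|{\cal F}_i)\|_q\le C_q\|\sum_i\pi_i\|_q$.
\end{itemize}

Let $E_e$ be the matrix unit at position $e$, and let $\partial_e$ be the derivative in the direction $E_e$. We use the notation of the real case. In the complex case all derivatives are taken over $\mathbb R$, and $\partial_e^kL$ stands for the $2^k$ numbers $D^kL[\omega_1E_e,\dots,\omega_kE_e]$ with $\omega_j\in\{1,i\}$. A Taylor term $t^k\partial^k_eL$ then means $D^kL[tE_e,\dots,tE_e]$, and every estimate is applied to each of the $2^k$ components.

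Call a matrix-valued map $\Phi$ of a matrix variable {\em regular} if $\|\Phi\|\le C$ and, everywhere,
$$
\|D^k\Phi[H_1,\dots,H_k]\|_{S_r}\le C\prod_{j=1}^k\|H_j\|_{S_{r_j}}\qquad\text{for }1\le k\le6,\quad\frac1r=\sum_j\frac1{r_j}\le1,
$$
with $C$ independent of the dimension. A pair $(A,B)$ is identified with $A\oplus B$. For a function $g(x)=\int e^{itx}\mu(dt)$, put $[g]=\int(1+|t|)^6|\mu|(dt)$. Below, $L$ denotes a function $L_{n,g}$ of the form (\ref{defL}), and constants depend on $g$ only through an upper bound for $[g]$.

\begin{lem}\label{lreg}
Products of regular maps are regular, and $A\mapsto\chi(AA^*)$ is regular for $\chi\in C_c^\infty(\mathbb R)$. Moreover,
\begin{equation}\label{A1}
|D^kL[H_1,\dots,H_k]|\le C\prod_j\|H_j\|_{S_{r_j}}\qquad\text{for }1\le k\le6,\quad\sum_j1/r_j=1,
\end{equation}
\begin{equation}\label{A2}
\E|\partial_eL(U)|^2\le C/N .
\end{equation}
\end{lem}

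\proof
Products are handled by the Leibniz rule and H\"older's inequality. By the chain rule, regularity is also preserved under composition with regular maps and with linear maps that are uniformly bounded in all Schatten norms.

Let $H$ be Hermitian. By Duhamel's formula, the $k$-th derivative of $e^{itH}$ is $(it)^k$ times an average of products in which $H_1,\dots,H_k$ alternate with unitary matrices. So $H\mapsto g(H)$ is regular, with constant $[g]$. The matrix $\chi(AA^*)$ is a diagonal block of the function $\chi(s^2)$ applied to $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$, so it is a regular function of $A$. Finally $L$ is the trace of a regular map, which gives (\ref{A1}).

For $k=1$, (\ref{A1}) says that the matrix $(\partial_eL)_e$ has bounded operator norm. Each of its rows therefore has bounded length. Now $L$ depends only on the first $n$ odd and the first $n_2$ even columns, and both $L$ and the law of $U$ are invariant under permutations within either set. Thus $\E|\partial_{ij}L(U)|^2$ is constant in $j$ on each set, and (\ref{A2}) follows. \eprf

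We need a device for sums of repeated derivatives. Divide $\cB_N$ into the $\nu$ cyclic diagonals ${\cal D}=\{(i,j):j-i\equiv\text{const}\pmod\nu\}$. Let $\alpha=(\alpha_e)$ be supported on one diagonal ${\cal D}$, and let $\epsilon_e^{(j)}$ be independent random signs. Put
$$
H_1=\sum_{e\in{\cal D}}\alpha_e\epsilon_e^{(2)}\cdots\epsilon_e^{(k)}E_e,\qquad H_j=\sum_{e\in{\cal D}}\epsilon_e^{(j)}E_e\quad(2\le j\le k).
$$
For every $C^k$ function $\Psi$,
\begin{equation}\label{diag}
\sum_e\alpha_e\partial_e^k\Psi=\E_\epsilon D^k\Psi[H_1,\dots,H_k],\qquad\|H_1\|_{S_2}=|\alpha|,\quad\|H_j\|=1\ \ (j\ge2).
\end{equation}
For $k=1$ no restriction on the support is needed. Define $|\alpha|_{(1)}=|\alpha|$, and $|\alpha|_{(k)}=\sum_{\cal D}|\alpha\one_{\cal D}|\le\sqrt\nu|\alpha|$ for $k\ge2$. Using (\ref{diag}) twice and then (\ref{A1}), we obtain
\begin{equation}\label{block}
\Big|\sum_{e,e'}\alpha_e\beta_{e'}\partial_e^k\partial_{e'}^lL\Big|\le C|\alpha|_{(k)}|\beta|_{(l)},\qquad k,l\ge1,\quad k+l\le6 .
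\end{equation}

Regard $F=L(U)-\E L(U)$ as a function of the array $x$. Let $x^{e\to\xi}$ be $x$ with its entry at $e$ replaced by $\xi$. With an independent copy $x'$ of $x$, define
$$
\Delta_eF=F(x)-F(x^{e\to x_e'}),\qquad\Theta(x)=\frac{M^6}N+\max_e\sup_{\xi,\xi'}|F(x^{e\to\xi})-F(x^{e\to\xi'})| .
$$

\begin{lem}\label{ldiff}
For $q\ge2$ and $k=1,2,3$,
\begin{equation}\label{conc}
\|\partial_e^kL(U)-\E\partial_e^kL(U)\|_q\le C\sqrt q\,M^3/\sqrt N,
\end{equation}
\begin{equation}\label{infl}
\|\Delta_eF\|_2\le C/N,\qquad\|\Delta_eF\|_q\le C\sqrt q\,M^4/N,\qquad\|\Theta\|_q\le C_qM^6/N .
\end{equation}
For arbitrary arrays $x,\xi,\xi',\zeta$, the matrix with zero diagonal and off-diagonal entries
\begin{equation}\label{mixed}
{\cal H}_{ee'}=F(x^{e\to\xi_e,\,e'\to\zeta_{e'}})-F(x^{e\to\xi'_e,\,e'\to\zeta_{e'}})-F(x^{e\to\xi_e})+F(x^{e\to\xi_e'})
\end{equation}
satisfies $\|{\cal H}\|\le CM^6/N$.
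\end{lem}

\proof
Changing one entry of $x$ moves one entry of $U$ by at most $2M/\sqrt N$. Let $\psi=\partial_e^kL$. Taking a point mass for $\alpha$ in (\ref{block}) gives $\sum_{e'}|\partial_{e'}\psi|^2\le C$ and $\sum_{e'}|\partial_{e'}^2\psi|^2\le CN$. Also $|\partial_{e'}^3\psi|\le C$. By Taylor's formula, the sum of squares in (I1) is at most
$$
C\Big(\frac{M^2}N+\frac{M^4}{N^2}N+\frac{M^6}{N^3}N^2\Big)\le\frac{CM^6}N .
$$
This proves (\ref{conc}).

Together with (\ref{A2}), it gives $\|\partial_eL(U)\|_q\le C\sqrt qM^3/\sqrt N$. A change of $x_e$ changes $F$ by at most $CMN^{-1/2}|\partial_eL(U)|+CM^2/N$. The second bound in (\ref{infl}) follows. So does the third, since for $q\ge2/\gamma$ the maximum over $e$ costs a factor $\nu^{2/q}\le CM$.

Let $U^{(e)}$ be $U$ with its entry at $e$ set to zero. Then
$$|L(U)-L(U^{(e)})|\le|u_e||\partial_eL(U^{(e)})|+C|u_e|^2.$$
The two factors in the first term are independent, and $|\partial_eL(U^{(e)})|\le|\partial_eL(U)|+C|u_e|$. Thus (\ref{A2}) and the fourth moment condition give the first bound in (\ref{infl}).

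For the last assertion, take increments $|s_e|,|t_{e'}|\le2M/\sqrt N$. Then
\begin{multline*}
L(U+s_eE_e+t_{e'}E_{e'})-L(U+s_eE_e)-L(U+t_{e'}E_{e'})+L(U)\\
=\sum_{k,l\ge1,\ k+l\le5}\frac{s_e^kt_{e'}^l}{k!\,l!}\partial_e^k\partial_{e'}^lL(U)+O(M^6/N^3).
\end{multline*}
View both sides as matrices indexed by $(e,e')$. By (\ref{block}), each term of the sum has operator norm at most $CM^5/N$. The remainder is a $\nu^2\times\nu^2$ matrix, so its norm is at most $CM^6/N$. The matrix ${\cal H}$ is a difference of two such matrices with the diagonal removed, and removing the diagonal at most doubles the norm. \eprf

\begin{lem}\label{lnest}
Let $(\bT_p)$ be nested. For $N\le m,n<2N$, put $\rho=\rho(m,n)$ and $\Psi=L_{n,g}-L_{m,g}$. Then
\begin{equation}\label{mod}
\E\sum_e\Big(\frac{|\partial_e\Psi(U)|^2}N+\frac{|\partial_e^2\Psi(U)|^2+|\partial_e^3\Psi(U)|^2}{N^2}\Big)\le C\rho^{1/2},\qquad\Var\Psi(U)\le C\rho^{1/2}.
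\end{equation}
\end{lem}

\proof
We may assume $m\ne n$, so that $\rho\ge1/N$. The matrix $\Gamma_n^2-\Gamma_m^2$ has bounded norm and rank at most $2|p(n)-p(m)|$. The inequality $\|A^{1/2}-B^{1/2}\|_{S_2}^2\le\|A-B\|_{S_1}$ for $A,B\ge0$ (Powers and St\o rmer, 1970) gives $\|\Gamma_n-\Gamma_m\|_{S_2}^2\le CN\rho$. The same bound holds for $P_n-P_m$ and $P_n'-P_m'$, because the ranges of the projections increase with the sample size.

Write $L_{n,g}=\Lambda\circ\cA_n$, where $\cA_nH=(\Gamma_nHP_n,\Gamma_nHP_n')$ and $\Lambda=\tr g(Q)$ satisfies (\ref{A1}). We have
$$
\|(\cA_n-\cA_m)H\|_{S_2}\le C\sqrt{N\rho}\,\|H\|,\qquad\|(\cA_n-\cA_m)H\|_{S_1}\le C\sqrt{N\rho}\,\|H\|_{S_2}.
$$
Also $\cA_n\E U=\cA_m\E U=0$, since the projections remove constants. In $D^k\Lambda(\cA_nU)[\cA_nH_1,\dots,\cA_nH_k]$, replace $\cA_n$ by $\cA_m$ in one place at a time. Combining the resulting bound with $\|H_1\|_{S_1}\le\sqrt\nu\|H_1\|_{S_2}$, we get for $k\le3$
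$$
|D^k\Psi(U)[H_1,\dots,H_k]|\le C\sqrt N\,\omega\,\|H_1\|_{S_2}\prod_{j\ge2}\|H_j\|,\qquad\omega=\min\{1,\sqrt\rho\,(1+\|U-\E U\|)\}.
$$
By (\ref{diag}), the sum in (\ref{mod}) is at most $C\omega^2$. The entries of $U-\E U$ are independent and centered, with fourth moments $O(N^{-2})$. Hence $\E\|U-\E U\|\le C$ by Lata\l a (2005), and $\E\omega^2\le\E\omega\le C\rho^{1/2}$.

By the Efron--Stein inequality and Taylor's formula at $U^{(e)}$,
$$
\Var\Psi(U)\le C\sum_e\E\Big(\frac{|\partial_e\Psi(U^{(e)})|^2}N+\frac{|\partial_e^2\Psi(U^{(e)})|^2}{N^2}+\frac{M^2}{N^3}\Big).
$$
The $e$-th summand does not depend on $x_e$. At the cost of a factor $4/3$, we may therefore restrict it to the event $|x_e|\le2$. On that event $\partial_e\Psi(U^{(e)})=\partial_e\Psi(U)-u_e\partial_e^2\Psi(U)+O(N^{-1})$ and $\partial_e^2\Psi(U^{(e)})=\partial_e^2\Psi(U)+O(N^{-1/2})$. So $\Var\Psi(U)\le C\rho^{1/2}+CM^2/N\le C\rho^{1/2}$. \eprf

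The next lemma does not involve matrices. Let $x=(x_e)$ be a finite family of independent variables, with independent copies $x'$ and $x''$. For $t\in[0,1]$, let $z_e$ equal $x_e$ with probability $t$ and $x_e''$ otherwise, independently over $e$. For finitely many bounded centered real functions $F_a(x)$, define
$$
A_{e,a}=F_a(z^{e\to x_e})-F_a(z^{e\to x_e'}),\qquad\tau_{ab}(t)=\frac12\sum_eA_{e,a}\,\Delta_eF_b .
$$
Note that $A_{e,a}$ has the same law as $\Delta_eF_a$.

\begin{lem}\label{lstein}
We have $\Cov(F_a,F_b)=\int_0^1\E\tau_{ab}(t)\,dt$. Let $q\ge2$ and $\varepsilon_a>0$, and put $h_e=(\Delta_eF_b/\varepsilon_b)_b$. Then $F=(F_a)$ can be coupled with a centered Gaussian vector $G$ having the same covariance so that, for every $a$,
$$
\|F_a-G_a\|_q\le C_q\bigg\{\varepsilon_a+\sup_t\Big(\sum_b\frac{\|\tau_{ab}(t)-\E\tau_{ab}(t)\|_q^2}{\varepsilon_b^2}\Big)^{1/2}+\sum_e\|\Delta_eF_a\|_{2q}\big\||h_e|^3\exp(q|h_e|^2)\big\|_{2q}\bigg\}.
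$$
The constant depends only on $q$.
\end{lem}

\proof
Let $\Psi$ be bounded, and differentiate $\E F_a(z)\Psi(x)$ in $t$. This gives $\E F_a\Psi=\sum_e\int_0^1\E A_{e,a}\Psi(x)\,dt$. Exchanging $x_e$ and $x_e'$ changes the sign of $A_{e,a}$, so
\begin{equation}\label{covid}
\E F_a\Psi=\frac12\sum_e\int_0^1\E A_{e,a}\Delta_e\Psi\,dt .
\end{equation}
The first assertion is the case $\Psi=F_b$.

For the second, rescale the coordinates so that all $\varepsilon_a=1$. Take $G$ and a standard normal vector $Z$ independent of each other and of the variables above. For $\theta\in[0,\pi/2]$ write $s=\sin\theta$, $c=\cos\theta$ and
$$
S=sF+cG,\qquad Y_\theta=S+Z,\qquad w_\theta(Y_\theta)=\E(cF-sG\,|\,Y_\theta).
$$
Then $\frac d{d\theta}\E\phi(Y_\theta)=\E\nabla\phi(Y_\theta)\cdot w_\theta(Y_\theta)$ for $\phi\in C_c^\infty$. So the laws of $Y_\theta$ form a weakly continuous solution of the continuity equation, with a square integrable velocity field $w_\theta$. By the superposition principle (Ambrosio, Gigli and Savar\'e, 2008, Theorem 8.2.1), there is an absolutely continuous process $\widetilde Y_\theta$ with these marginal laws that solves $d\widetilde Y_\theta/d\theta=w_\theta(\widetilde Y_\theta)$. Its endpoints have the laws of $G+Z$ and $F+Z$. Attach copies of $G$ and $F$ to the endpoints by means of their conditional laws. The resulting coupling satisfies
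\begin{equation}\label{flow}
\|F_a-G_a\|_q\le2\|Z_a\|_q+\int_0^{\pi/2}\|w_{\theta,a}(Y_\theta)\|_q\,d\theta\quad\text{for every }a.
\end{equation}

To estimate the integrand, return to the independent variables. For bounded measurable $\phi$, let $\psi=\E\phi(\cdot+Z)$. Gaussian integration by parts gives
$$\E G_a\psi(S)=c\sum_b\Cov(F_a,F_b)\E\partial_b\psi(S).$$
Apply (\ref{covid}) to $\Psi=\psi(S)$, conditionally on $G$. With $\psi_e(u)=\psi(S-ush_e)$, the trapezoidal formula reads
$$
\Delta_e\Psi=\frac s2\,h_e\cdot\{\nabla\psi(S)+\nabla\psi(S-sh_e)\}+\frac12\int_0^1u(1-u)\psi_e'''(u)\,du .
$$
Exchanging $x_e$ and $x_e'$ changes the signs of $A_{e,a}$ and $h_e$ and interchanges $S$ and $S-sh_e$. The two gradient terms therefore contribute equally. Hence
\begin{multline}\label{vel}
\E(cF_a-sG_a)\phi(Y_\theta)=sc\int_0^1\E\sum_b(\tau_{ab}-\E\tau_{ab})\partial_b\psi(S)\,dt\\
+\frac c4\sum_e\int_0^1\!\!\int_0^1u(1-u)\E A_{e,a}\psi_e'''(u)\,du\,dt .
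\end{multline}
Now $\partial_b\psi(S)=\E_ZZ_b\phi(Y_\theta)$ and $\psi_e'''(u)=\E_Zk_{e,u}\phi(Y_\theta)$, where
$$
k_{e,u}=\frac{d^3}{du^3}\exp\big(-us\,h_e\cdot Z-u^2s^2|h_e|^2/2\big).
$$
Up to sign, $k_{e,u}$ is the product of $s^3|h_e|^3$, the exponential itself, and the third Hermite polynomial at $h_e\cdot Z/|h_e|+us|h_e|$. By H\"older's inequality its $L^q$ norm in $Z$ is at most $C_q|h_e|^3\exp(q|h_e|^2)$. The $L^q$ norm in $Z$ of $\sum_b(\tau_{ab}-\E\tau_{ab})Z_b$ is $C_q(\sum_b|\tau_{ab}-\E\tau_{ab}|^2)^{1/2}$.

By the inequalities of H\"older and Minkowski, (\ref{vel}) is thus bounded by $C_q\|\phi(Y_\theta)\|_{q/(q-1)}$ times the sum of the last two terms in the statement. By duality, $C_q$ times that sum bounds $\|w_{\theta,a}(Y_\theta)\|_q$. Inserting this in (\ref{flow}) completes the proof. \eprf

\begin{lem}\label{lcouple}
We have $|\Cov(F_{m,g},F_{n,\tilde g})|\le Cm/n$ for $m\le n$. Let $a=(n,k)$ range over $N\le n<2N$, $k\le N^\gamma$ and all $N$, and write $N_a=N$ and $F_a=F_{n,g_k}$. On an extension of the probability space there is a centered Gaussian family $(G_a)$ with the covariances of $(F_a)$ such that
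$$
\max_{a:\,N_a=N}|F_a-G_a|=O(N^{-1/40})\quad\text{a.s.}
$$
\end{lem}

\proof
In the covariance formula of Lemma \ref{lstein}, only $O(m^2)$ positions $e$ contribute. By the first bound in (\ref{infl}), each contributes $O(1/(mn))$. This proves the first assertion.

Next we bound the fluctuation of $\tau_{ab}(t)$, which is a function of the independent triples $(x_e,x_e',z_e)$. Put $N_*=\min(N_a,N_b)$; only $e\in\cB_{N_*}$ contribute to $\tau_{ab}$. Resample the triple at $e'$. For $e\ne e'$, the factors $A_{e,a}$ and $\Delta_eF_b$ change by the entries ${\cal H}^a_{ee'}$ and ${\cal H}^b_{ee'}$ of two matrices of the form (\ref{mixed}), based at $z$ and $x$ respectively. So $2\tau_{ab}$ changes by
$$
\sum_{e\in\cB_{N_*}}{\cal H}^a_{ee'}\Delta_eF_b+\sum_{e\in\cB_{N_*}}A_{e,a}{\cal H}^b_{ee'}+\sum_{e\in\cB_{N_*}}{\cal H}^a_{ee'}{\cal H}^b_{ee'}+\big(\text{change of }A_{e',a}\Delta_{e'}F_b\big).
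$$
Write $\Theta_a=\Theta_a(z)$ and $\Theta_b=\Theta_b(x)$. By Lemma \ref{ldiff}, both $\|{\cal H}^a\|$ and $|A_{e,a}|$ are at most $C\Theta_a$, and both $\|{\cal H}^b\|$ and $|\Delta_eF_b|$ are at most $C\Theta_b$. As vectors indexed by $e'$, the first two terms thus have length at most $CN_*\Theta_a\Theta_b$. The last two vanish unless $e'\in\cB_{N_*}$, and their entries are at most $C\Theta_a\Theta_b$. They obey the same bound. By (I1) and (\ref{infl}),
\begin{equation}\label{tau}
\|\tau_{ab}-\E\tau_{ab}\|_q\le C_q\max(N_a,N_b)^{12\gamma-1}.
\end{equation}

Apply Lemma \ref{lstein} to the indices with $N_a\le\overline N$, taking $q=100$ and $\varepsilon_a=C_0N_a^{-1/20}$. There are at most $N^{1.01}$ indices with $N_b=N$. By (\ref{tau}), the square of the second term in that lemma is at most
$$
C\sum_NN^{1.11}\max(N_a,N)^{-1.76}\le CN_a^{-0.65},
$$
where, as always, $N$ runs over powers of two.

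Let $N(e)$ be the least $N$ with $e\in\cB_N$. By (\ref{infl}), for all $r\ge1$,
$$
\big\||h_e|^2\big\|_r\le\frac{Cr}{C_0^2}\sum_{N\ge N(e)}N^{1.01}N^{-1.92}N^{0.1}\le\frac{Cr}{C_0^2}N(e)^{-0.81}.
$$
For a large fixed $C_0$ this gives $\E\exp(4q^2|h_e|^2)\le2$. The third term in Lemma \ref{lstein} is therefore at most
$$
CN_a^{-0.96}\sum_{N\le N_a}N^2N^{-1.215}\le CN_a^{-0.175}.
$$
Consequently $\|F_a-G_a\|_{100}\le CN_a^{-1/20}$, with $C$ independent of $a$ and $\overline N$.

Let $\overline N\to\infty$. The marginal laws are fixed, so a subsequence of the couplings converges in the sense of finite dimensional distributions. The moment bounds persist in the limit by Fatou's lemma. Using the conditional law of $(G_a)$ given $(F_a)$, we realize the limit on an extension of the original space. Finally,
$$
\PP\Big(\max_{a:\,N_a=N}|F_a-G_a|>N^{-1/40}\Big)\le CN^{1.01-2.5},
$$
and the Borel--Cantelli lemma applies. \eprf

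It remains to restore the entries larger than $M$. For $L=L_{n,f_N}$, put
\begin{equation}\label{defR}
c_{e,k}=\frac{\E\partial_e^kL(U)}{k!},\qquad R_n=\sum_{e\in\cB_N}\sum_{k=2,3}c_{e,k}(v_e^k-\E v_e^k).
\end{equation}
The coefficients depend on $n$ and are bounded, by (\ref{A1}).

\begin{lem}\label{llin}
Almost surely,
$$\max_{N\le n<2N}\big|L_{n,f_N}(W)-\E L_{n,f_N}(W)-F_{n,f_N}-R_n\big|=O(\eta).$$
\end{lem}

\proof
Order $\cB_N$, and let $\E_{e-}$ denote conditional expectation given the entries preceding $e$. Let $W^{(e)}$ be $W$ with its entry at $e$ set to zero. Put
$$
\phi_e(t)=\E_{e-}\{L(W^{(e)}+tE_e)-L(W^{(e)})\}=\sum_{k=1}^3a_{e,k}t^k+O(|t|^4),\qquad a_{e,k}=\frac{\E_{e-}\partial_e^kL(W^{(e)})}{k!}.
$$
Define $\tilde\phi_e$ and $\tilde a_{e,k}$ in the same way from $U$. The martingale differences of $L(W)$ and $L(U)$ are $(1-\E_{e-})\phi_e(u_e+v_e)$ and $(1-\E_{e-})\tilde\phi_e(u_e)$. Since $u_ev_e=0$, we have $\phi_e(u_e+v_e)=\phi_e(u_e)+\phi_e(v_e)$. The quantity to be estimated therefore equals
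\begin{equation}\label{mart}
\sum_e(\xi_e-\E_{e-}\xi_e)+O(s_N+\E s_N),
\end{equation}
where
$$
\xi_e=(\phi_e-\tilde\phi_e)(u_e)+a_{e,1}v_e+\sum_{k=2,3}(a_{e,k}-c_{e,k})v_e^k,\qquad|\xi_e|\le C\eta .
$$
The fourth moment condition gives $\E|u_e|^6\le CM^2/N^3$, $\E|v_e|^2\le C/(M^2N)$ and $\E|v_e|^6\le\E|v_e|^4\le C/N^2$. Hence
$$
\E_{e-}\xi_e^2\le C\bigg(\frac{|a_{e,1}-\tilde a_{e,1}|^2}N+\frac{|a_{e,2}-\tilde a_{e,2}|^2}{N^2}+\frac{M^2}{N^3}+\frac{|a_{e,1}|^2}{M^2N}+\sum_{k=2,3}\frac{|a_{e,k}-c_{e,k}|^2}{N^2}\bigg).
$$

If $\Xi$ does not depend on $x_e$, then $|\E_{e-}\Xi|^2\le\frac43\E_{e-}(|\Xi|^2\one_{\{|x_e|\le2\}})$. On the event $|x_e|\le2$,
$$
\partial_eL(W^{(e)})=\partial_eL(W)-u_e\partial_e^2L(W)+O(N^{-1}),\qquad\partial_e^kL(W^{(e)})=\partial_e^kL(W)+O(N^{-1/2}),
$$
and likewise for $U$. Writing $d_{e,k}=\partial_e^kL(W)-\partial_e^kL(U)$, we conclude that $\E_{e-}\xi_e^2\le C\E_{e-}\pi_e$, where
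$$
\pi_e=\frac{|d_{e,1}|^2}N+\sum_{k=2,3}\frac{|d_{e,k}|^2+|\partial_e^kL(U)-\E\partial_e^kL(U)|^2}{N^2}+\frac{|\partial_eL(W)|^2+N^{-1}}{M^2N}+\frac{M^2}{N^3}.
$$

Integrate (\ref{block}) with $l=1$ along the segment from $U$ to $W$. This gives $\sum_e|d_{e,1}|^2\le C\sum_e|v_e|^2$, and $\sum_e|d_{e,k}|^2\le CN\sum_e|v_e|^2$ for $k=2,3$. The $|v_e|^2$ are independent, lie in $[0,1]$, and have total mean at most $CN/M^2$. So $\|\sum_e|v_e|^2\|_q\le C_qN/M^2$. Also $\sum_e|\partial_eL(W)|^2\le CN$. Together with (\ref{conc}), these bounds yield
$$
\Big\|\sum_e\pi_e\Big\|_q\le C_q(M^{-2}+M^6/N)\le C_qN^{-2\gamma}.
$$
By (I3), the conditional variances in (\ref{mart}) sum to at most $N^{-\gamma}$, except with probability $C_qN^{-\gamma q}$. Since $\eta^2\ge N^{-\gamma/2}$, (I2) now shows that the martingale in (\ref{mart}) exceeds $Cq\eta$ in absolute value with probability at most $C_qN^{-\gamma q/2}$. Take $q=400$ and sum over $n$ and $N$. The Borel--Cantelli lemma and (\ref{sig}) finish the proof. \eprf

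\begin{lem}\label{lR}
We have $\E R_n^2\to0$, and $\max_{N\le n<2N}|R_n|=O(\sqrt{\sigma_N\log N})$ a.s. If $(\bT_p)$ is nested, then
$$
\max_{N\le n<2N}|R_n|=O\big(\sqrt{\sigma_N\log\log N}+(\log N)^{-1/8}\big)\quad\text{a.s.}
$$
\end{lem}

\proof
Write $R_n=\sum_er_e$. The $r_e$ are independent and centered, and $\sum_e(r_e^2+\E r_e^2)\le C(s_N+\E s_N)$. In particular $\E R_n^2\le C\E s_N\to0$.

As in Bercu and Touati (2008), the inequality $\exp(u-u^2/2)\le1+u+u^2/2$ implies, for all real $\theta$,
$$
\E\exp\Big\{\theta R_n-\frac{\theta^2}2\sum_e(r_e^2+\E r_e^2)\Big\}\le1 .
$$
Hence $\PP(|R_n|>t,\ s_N+\E s_N\le\sigma_N)\le2\exp(-t^2/(C\sigma_N))$. Take $t$ to be a large multiple of $\sqrt{\sigma_N\log N}$. The second assertion follows from a union bound and (\ref{sig}).

In the nested case, put $\lambda=\log\log N$ and $J=\sqrt{\sigma_N/\lambda}$. Following the truncation of de Acosta (1983), write $R_n=R_n'+R_n''$ by splitting each $v_e$ according to whether $|v_e|^2\le J$ or not. By (\ref{sig}), a.s.\ for large $N$,
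$$
\max_n|R_n''|\le C(s_N+\E s_N)/J\le C\sqrt{\sigma_N\lambda}.
$$
Both $R_n'$ and $R_n'-R_m'$ are sums of independent centered terms bounded by $C_1J$, for some constant $C_1$. Their variances are at most $C\sigma_N$ and, by (\ref{mod}), $C\rho(m,n)^{1/2}$ respectively.

Choose $\delta_j$-nets of the block for the metric (\ref{rho}), where $\delta_j=(\log N)^{-2^j}$ and $j=0,1,\dots$. Stop at the first $j$ with $\delta_j<1/N$. This happens after at most $C\lambda$ steps, and the last net is the whole block.

The first net has at most $C(\log N)^3$ points. Apply (I2) with $k=C_2\lambda$, where $C_2$ is a large constant. Except with probability $C(\log N)^{-2}$, we get $|R_n'|\le C\sqrt{\sigma_N\lambda}$ at all these points.

Link a point of the $j$-th net to a point of the next net if their distance is at most $2\delta_j$. There are at most $C\delta_j^{-9}$ such links. Apply (I2) with $k=44$, with $C_1J+\delta_j^{1/8}$ as the bound on the terms, and with $v=C\delta_j^{1/2}$. The increment of $R'$ along a link then exceeds $44(C_1J+\delta_j^{1/8})$ with probability at most $C\delta_j^{11}$.

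The total exceptional probability is at most $C(\log N)^{-2}+C\sum_j\delta_j^2\le C(\log N)^{-2}$, which is summable over the powers of two. Outside the exceptional event, join each $n$ to the first net through its nearest points in the successive nets. This gives
$$
\max_n|R_n'|\le C\sqrt{\sigma_N\lambda}+C\lambda J+C\sum_j\delta_j^{1/8}\le C\sqrt{\sigma_N\lambda}+C(\log N)^{-1/8},
$$
as required. \eprf

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item de Acosta, A. (1983). A new proof of the Hartman--Wintner law of the iterated logarithm. {\it Ann. Probab.} {\bf 11}.
\item Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.
\item Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. {\it Ann. Probab.} {\bf 35}.
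\item Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. {\it Ann. Probab.} {\bf 32}.
\item Bai, Z. D. and Silverstein, J. W. (2010). {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\item Bao, Z., Cipolloni, G., Erd\H os, L., Henheik, J. and Kolupaiev, O. (2025). Law of fractional logarithm for random matrices. arXiv:2503.18922.
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. {\it Ann. Appl. Probab.} {\bf 18}.
\item Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. {\it Probab. Theory Related Fields} {\bf 178}.
\item Borodin, A. (2014). CLT for spectra of submatrices of Wigner random matrices. {\it Mosc. Math. J.} {\bf 14}.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. {\it Ann. Probab.} {\bf 33}.
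\item Chatterjee, S. (2008). A new method of normal approximation. {\it Ann. Probab.} {\bf 36}.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. {\it Probab. Theory Related Fields} {\bf 143}.
\item D\"ornemann, N. and Dette, H. (2024). Linear spectral statistics of sequential sample covariance matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 60}; arXiv:2107.10036.
\item Dumitriu, I. and Paquette, E. (2018). Spectra of overlapping Wishart matrices and the Gaussian free field. {\it Random Matrices Theory Appl.} {\bf 7}.
\item Fang, X. and Koike, Y. (2022). New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. {\it Ann. Appl. Probab.} {\bf 32}.
\item Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. {\it Electron. J. Probab.} {\bf 28}; arXiv:2205.13307.
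\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.} {\bf 3}.
\item Garsia, A. M. (1973). On a convex function inequality for martingales. {\it Ann. Probab.} {\bf 1}.
\item Hartman, P. and Wintner, A. (1941). On the law of the iterated logarithm. {\it Amer. J. Math.} {\bf 63}.
\item Lata\l a, R. (2005). Some estimates of norms of random matrices. {\it Proc. Amer. Math. Soc.} {\bf 133}.
\item Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. {\it Geom. Funct. Anal.} {\bf 25}.
\item Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. {\it Ann. Appl. Probab.} {\bf 26}.
\item Pan, G. M. (2014). Comparison between two types of large sample covariance matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 50}.
\item Paquette, E. and Zeitouni, O. (2017). Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. {\it Ann. Probab.} {\bf 45}.
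\item Powers, R. T. and St\o rmer, E. (1970). Free states of the canonical anticommutation relations. {\it Comm. Math. Phys.} {\bf 16}.
\item Ren, J., Han, X., Yang, Q. and Chen, Y. (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.
\item Strassen, V. (1964). An invariance principle for the law of the iterated logarithm. {\it Z. Wahrsch. Verw. Gebiete} {\bf 3}.
\item Xiao, H. and Zhou, W. (2010). Almost sure limit of the smallest eigenvalue of some sample correlation matrices. {\it J. Theoret. Probab.} {\bf 23}.
\item Yang, X. (2026). A law of fractional logarithm for nested complex sample covariance matrices. arXiv:2609.27804.
\item Yin, Y. and Zhou, W. (2026). Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.
\item Zheng, S. (2012). Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 48}.
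\item Zheng, S. and Bai, Z. D. (2013). A note on central limit theorems for linear spectral statistics of large dimensional $F$-matrix. arXiv:1305.0339.
\item Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. {\it Ann. Statist.} {\bf 43}; arXiv:1404.6633.
\end{list}}

\end{document}
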